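# EXACT CONDITIONS FOR ZERO OPTIMAL FLOW CONTROLS ON SINGLE-DESTINATION NETWORKS WITH GIVEN SLOPE BOUNDS

Claude

*Autonomous unpublished manuscript*

In the single-destination exit-function model of time-varying network flows, Carey (1987) gave sufficient conditions for a least-cost flow never to be held back. This paper replaces them with a necessary and sufficient condition, relative to given bounds on the slopes of the cost and exit functions. The bounds determine a margin for each arc and period. Apart from one degenerate choice of bounds, the flow control is zero in every optimal solution of every instance obeying the bounds if and only if the margin is positive. The network may have cycles, and the functions may be time-varying, nonsmooth and nonconvex. A linear-time recursion gives a margin exactly when the exit functions immediately downstream have lower slope bound zero. For general bounds, deciding whether a margin is positive is coNP-hard. If all margins are nonnegative, costs are convex and exit functions are concave, then every local optimum of the nonconvex Merchant-Nemhauser program is global. This answers, under those assumptions, a question raised in 1978.

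---

A planner who routes traffic over a congested network may also be able to delay it, by releasing less from an arc than the arc could discharge. There are two reasons to ask when this is useless. The answer shows where control equipment can be dispensed with. It also shows when a convex program, which permits delays, solves the nonconvex program that forbids them.

The nonconvex program is due to Merchant and Nemhauser (1978a,b), abbreviated M-N below. They assumed that marginal costs do not rise toward the destination, and showed that a linear program then gives the optimal value of a piecewise linear version. Ho (1980) showed how to recover an optimal solution, and Carey (1986) supplied a constraint qualification. Carey (1987) introduced the convex program and proved, under slightly stronger assumptions, that none of its optimal solutions holds flow back.

Much later work concerns models with spillback, following Ziliaskopoulos (2000). Nie (2011), Shen and Zhang (2014), and Long and Szeto (2019) remove holding by additional computation or by penalty terms. Como, Lovisari and Savla (2016) and Sipione, Como and Nilsson (2026) implement relaxed solutions by means of speed limits and metering. For total travel time and fixed turning proportions, Como et al. and, more generally, Schmitt and Lygeros (2018) show that control at merges suffices. When transit times are fixed, storage-free optima are obtained by Fleischer and Skutella (2007) and Chen et al. (2026). We know of no earlier result that characterizes the costs for which holding is useless in the exit-function model, or that settles the question of M-N about local optima.

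This paper contributes the following.

(i) Given slope bounds, the sign of one number, the margin, decides whether holding on a given arc in a given period can ever be optimal. A positive margin is also the best possible lower bound on the cost of holding one unit (Theorem 1). The converse statements exclude only arcs whose bounds force the exit function to be $g(x)=x$.

(ii) When the lower slope bound is zero on the successors of an arc, as it is under Carey's assumptions, the margin has an explicit formula (Theorem 2). Unless P = NP, no polynomial-time computation exists for general bounds (Theorem 4).

(iii) Suppose that the network is acyclic and all exit functions have lower slope bound zero. Then a negative margin forces holding in some instance with smooth, concave, time-invariant exit functions of the kind that Carey considers (Theorem 3).

(iv) With convex costs, concave exit functions and nonnegative margins, the M-N program has no local optima other than global ones (Theorem 5).

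Two limitations should be noted. First, necessity refers to the class of instances with the given bounds, so a particular instance may need no control even where a margin is negative. Second, the model has one commodity and no spillback, so our results do not contain those cited for spillback models.

Section 1 states the programs, and Section 2 recalls Carey's theorems. Section 3 defines and interprets the margins. Section 4 proves the characterization, Section 5 deals with computation, and Section 6 with local optima. Examples and open questions are in Sections 7 and 8. Supporting lemmas are proved in the Appendix.

## 1. The Model

Consider a finite directed network with arc set $A$ and no loops. No arc leaves the destination, and at least one arc leaves every other node. Let $A(k)$ and $B(k)$ be the sets of arcs leaving and entering node $k$.

If arc $j$ enters $k$, its *successors* are $S(j)=A(k)$. If $k$ is the destination we put $S(j)=\{*\}$ instead, and every quantity indexed by the dummy arc $*$ is zero. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

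For arc $j$ and period $t$, the variables are the volume $x_{tj}$, the inflow $d_{tj}$ and the outflow $b_{tj}$. We collect them in $z=(x,b,d)$. An *instance* consists of:

- initial volumes $E_j\ge0$ and exogenous inflows $F_{tk}\ge 0$;
- a number $X>0$ with $X\ge\sum E_j+\sum F_{tk}$;
- Lipschitz cost functions $h_{tj}$ on $[0,X]$;
- Lipschitz exit functions $g_{tj}$ on $[0,X]$, with $0\le g_{tj}(x)\le x$.

**Model C**

Minimize
$$H(z)=\sum_{t=1}^T\sum_{j\in A}h_{tj}(x_{tj}) \tag{1a}$$
subject to, for $t=0,\dots,T-1$, all arcs $j$ and all nodes $k$ other than the destination,
$$0\le b_{tj}\le g_{tj}(x_{tj}), \tag{1b}$$
$$x_{t+1,j}=x_{tj}-b_{tj}+d_{tj}, \tag{1c}$$
$$\sum_{j\in A(k)}d_{tj}=F_{tk}+\sum_{j\in B(k)}b_{tj}, \tag{1d}$$
$$x_{0j}=E_j,\qquad d_{tj}\ge0. \tag{1e}$$

All volumes stay in $[0,X]$, and the feasible set is nonempty and compact. Let $H^*$ be the optimal value. The *flow control* on arc $j$ in period $t$ is $s_{tj}=g_{tj}(x_{tj})-b_{tj}\ge0$.

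**Model P**, the M-N program, is Model C with the added constraints $s_{tj}=0$ for all $t$ and $j$.

If the costs are convex and the exit functions concave, then C is a convex program, while P in general is not. We assume convexity only where we say so.

## 2. Carey's Conditions

Carey (1987) takes the exit functions to be time-invariant. In the arc-by-arc form given in his appendix, the assumptions for arc $j$ are as follows.

*CFA.* For every period $t$ and every $i\in S(j)$, $h'_{ti}(y)\le h'_{tj}(x)$ for all $y\ge0$ and $x>0$.

*EFA.* For $x>0$, $0<g_j(x)<x$, $g_j'(x)<1$, and $g_i'(x)>0$ for every arc $i$ that succeeds $j$.

His Theorem 2 assumes these, a constraint qualification, and strict inequality in CFA for $t=T$. It concludes that every optimal solution of C has zero controls on arc $j$. His Theorem 1 is the same statement for all arcs together.

CFA compares the smallest marginal cost on an arc with the largest on each successor, in every period. One violation therefore leaves the theorems silent about that arc. Also, the strict terminal inequalities cannot hold all the way around a directed cycle. In this form, his Theorem 1 does not apply to any network with a two-way street.

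Carey also quotes M-N (1978a, p. 193) as conjecturing that, under certain conditions, P cannot have multiple local optima. His corollaries about P concern only its global optima. We return to the conjecture in Section 6.

## 3. Slope Bounds and Margins: Definitions and Interpretations

### The Slope Bounds

Fix the network, the horizon $T$, and real numbers
$$\underline c_{tj}\le\bar c_{tj},\qquad \underline\gamma_j\le\bar\gamma_j,\qquad 0<\bar\gamma_j\le1 .$$
An instance is *admissible* if every chord of $h_{tj}$ has slope in $[\underline c_{tj},\bar c_{tj}]$ and every chord of $g_{tj}$ has slope in $[\underline\gamma_j,\bar\gamma_j]$. Demands and initial volumes are arbitrary.

If EFA holds on all arcs, we can take $[\underline\gamma_j,\bar\gamma_j]=[0,1]$. A smaller $\bar\gamma_j$ expresses a limit on speed, and a negative $\underline\gamma_j$ permits oversaturation. With the tightest cost bounds, CFA says that $\underline c_{tj}\ge\bar c_{ti}$ for all $i\in S(j)$.

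### The Margins

A *slope array* $\sigma$ is a choice of numbers $c_{tj}\in[\underline c_{tj},\bar c_{tj}]$ and $\gamma_{tj}\in[\underline\gamma_j,\bar\gamma_j]$ for all arcs and periods. Starting from $V_{T+1,j}=D_{T+1,j}=0$, it determines, for $t=T,\dots,1$,
$$V_{tj}=c_{tj}+V_{t+1,j}-\gamma_{tj}D_{t+1,j}^+,\qquad D_{tj}=V_{tj}-\min_{i\in S(j)}V_{ti}. \tag{2}$$

Here $V_{tj}$ is the marginal cost, from period $t$ onward, of volume on arc $j$. Releasing a unit in period $t$ to the best successor saves $D_{t+1,j}$. An extra unit of volume changes the exit capacity by $\gamma_{tj}$, and that capacity is used only if the saving is positive. Recursions of this kind are the Kuhn-Tucker conditions studied by M-N (1978b), Carey (1987), and Carey and Srinivasan (1993).

The *margin* is the least saving consistent with the bounds:
$$\delta_{tj}=\min_\sigma D_{t+1,j},\qquad t=0,\dots,T-1. \tag{3}$$
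The minimum exists by compactness. It depends only on the network, the horizon and the bounds.

## 4. Necessary and Sufficient Conditions for Zero Optimal Flow Controls

**Theorem 1.** *Let $Z=\{(t,j):\delta_{tj}\ge0\}$.*

*(a) In every admissible instance, C has an optimal solution with $s_{tj}=0$ for all $(t,j)\in Z$, and every feasible $z$ satisfies*
$$H(z)\ \ge\ H^*+\sum_{(t,j)\in Z}\delta_{tj}\,s_{tj}. \tag{4}$$
*If $\delta_{tj}>0$, then $s_{tj}=0$ at every local optimum of C.*

*(b) Fix $(t,j)$ with $\underline\gamma_j<1$. There is an admissible instance with linear costs that has a feasible $z$ with $s_{tj}>0$ and $H(z)=H^*+\delta_{tj}^+s_{tj}$. If $\delta_{tj}<0$, every optimal solution of this instance has $s_{tj}>0$.*

*Hence, when $\underline\gamma_j<1$, the control $s_{tj}$ is zero in every optimal solution of every admissible instance if and only if $\delta_{tj}>0$. It is zero in some optimal solution of every admissible instance if and only if $\delta_{tj}\ge0$.*

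**Remark.** No constraint qualification, differentiability or convexity is assumed. The conclusion for $(t,j)$ holds whatever the signs of the other margins. The excluded case $\underline\gamma_j=1$ forces $g_{tj}(x)=x$, and such an arc may be empty in every optimal solution.

**Proof.** (a) Let $\varepsilon>0$. Put $\theta_{tj}=\delta_{tj}-\varepsilon$ on $Z$ and $\theta_{tj}=0$ elsewhere, and let $z^\varepsilon$ minimize $H-\sum\theta_{tj}s_{tj}$ over the feasible set. Lemma A2, with $I=\emptyset$, gives a slope array $\sigma$ and numbers $\hat V,\hat D$.

We claim that these equal the numbers $V,D$ that (2) assigns to $\sigma$. They agree in period $T$. Suppose that they agree in period $t+1$. For $(t,j)\in Z$, (3) gives $D_{t+1,j}\ge\delta_{tj}$, so $D_{t+1,j}$ is nonnegative and exceeds $\theta_{tj}$. Therefore
$$\max\{D_{t+1,j},\theta_{tj}\}=D_{t+1,j}^+$$
both on and off $Z$. The two recursions thus agree in period $t$, and the claim follows.

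Since $\hat D_{t+1,j}>\theta_{tj}$ on $Z$, Lemma A2(ii) shows that $z^\varepsilon$ has zero controls on $Z$. Let $H_Z$ be the minimum of $H$ over the compact set of feasible solutions with this property. For every feasible $z$,
$$H(z)-\sum_Z(\delta_{tj}-\varepsilon)s_{tj}\ \ge\ H(z^\varepsilon)\ \ge\ H_Z .$$
Let $\varepsilon\to0$. Taking $z$ optimal shows that $H_Z=H^*$, and (4) follows.

At a local optimum of C, apply Lemma A2 with $I=\emptyset$ and $\theta=0$. Its recursion is then (2). So $\delta_{tj}>0$ gives $\hat D_{t+1,j}>0$, and hence $s_{tj}=0$.

(b) Take $\sigma$ with $D_{t+1,j}=\delta_{tj}$. Slopes in periods $r\le t$ do not affect $D_{t+1,j}$. As $\underline\gamma_j<1$ and $\bar\gamma_j>0$, we may therefore assume that $0<\gamma_{rj}<1$ for $r\le t$.

Lemma A3 gives an admissible instance in which every feasible $z$ satisfies $H(z)=H^*+G(z)$ and $g_{tj}(x_{tj})>0$, with $G$ as in (A.1). Build the $\sigma$-flow described after (A.1), except that $b_{tj}$ is set to zero. Then $s_{tj}>0$ and $G(z)=\delta_{tj}^+s_{tj}$.

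Every optimal solution has $G=0$. If $\delta_{tj}<0$, this forces $b_{tj}=0$, so that $s_{tj}>0$. ∎

The next corollary recovers Carey's conclusion from weaker assumptions. In particular, the terminal comparison is needed for only one successor, which makes cycles possible.

**Corollary 1.** *Fix an arc $j$. Suppose that $\underline\gamma_i\ge0$ and $\underline c_{rj}\ge\bar c_{ri}$ for all $i\in S(j)$ and $1\le r<T$.*

*(a) If $\eta=\underline c_{Tj}-\min_{i\in S(j)}\bar c_{Ti}\ge0$, then $\delta_{tj}\ge(1-\bar\gamma_j)^{T-1-t}\eta\ge0$ for all $t$.*

*(b) Take an admissible instance with continuously differentiable functions. Suppose that $g'_{rj}(x)<1$ for all $r$ and all $x>0$. Suppose also that, for at least one $i\in S(j)$, $h'_{Tj}(x)>h'_{Ti}(y)$ for all $x>0$ and $y\ge0$. Then all controls on arc $j$ are zero at every local optimum of C.*

**Proof.** Take any slope array and $1\le r<T$. Let $i$ minimize $V_{r+1,i}$ over $S(j)$. By (2),
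$$D_{rj}\ge V_{rj}-V_{ri}=c_{rj}-c_{ri}+D_{r+1,j}-\gamma_{rj}D^+_{r+1,j}+\gamma_{ri}D^+_{r+1,i}. \tag{5}$$
Thus $D_{rj}\ge(1-\gamma_{rj})D_{r+1,j}$ whenever $D_{r+1,j}\ge0$. Since $D_{Tj}\ge\eta$, part (a) follows.

For (b), apply Lemma A2 with $I=\emptyset$ and $\theta=0$. The slopes are then the derivatives at the local optimum. Suppose that $s_{tj}>0$, so that $x_{tj}>0$. Since $g_{rj}(x)<x$ for $x>0$, we have $x_{rj}>0$ for all $r\ge t$. Hence $D_{Tj}>0$, and $\gamma_{rj}<1$ for $t\le r<T$. By (5), $D_{t+1,j}>0$, which contradicts Lemma A2(ii). ∎

Part (b) contains Carey's Theorems 1 and 2 for continuously differentiable data with $0\le g(x)\le x$ and $g'\le1$.

## 5. Computing the Margins

Recursion (2) with interval data resembles the bounded-parameter Markov decision processes of Givan, Leach and Dean (2000), where extreme values of $V$ come from extreme parameters. Problem (3) is different in that it minimizes a difference of values that depend on the same downstream slopes. It can nevertheless be solved in one backward pass when the successors have lower slope bound zero.

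For $v\in\mathbb R^A$, with $v_*=0$, define
$$L_{ri}(v)=\underline c_{ri}+(1-\bar\gamma_i)v_i+\bar\gamma_i\min\Big\{v_i,\ \min_{i'\in S(i)}v_{i'}\Big\}.$$
Fix $(t,j)$ and put $\tau=t+1$. For $i\in S(j)$ and $\tau\le r\le T+1$, let
$$Q_{ri}=\sum_{l=\tau}^{r-1}\bar c_{li},\qquad \omega=\min_{i\in S(j)}Q_{T+1,i}.$$
Thus $Q_{ri}$ is the greatest cost that a unit can incur by staying on arc $i$ from period $\tau$ until period $r$. Put $R_{T+1}=0$ and, for $r=T,\dots,\tau$ and $i\in A$,
$$R_{ri}=\begin{cases}\max\{L_{ri}(R_{r+1}),\ \omega-Q_{ri}\}& \text{if } i\in S(j),\\ L_{ri}(R_{r+1})&\text{otherwise.}\end{cases} \tag{6}$$

**Theorem 2.** *If $\underline\gamma_i=0$ for all $i\in S(j)$, then*
$$\delta_{tj}=R_{t+1,j}-\omega .$$
*The margin is therefore computed in $O(T|A|)$ arithmetic operations.*

**Remark.** The network may have cycles. Arc $j$, and every other arc outside $S(j)$, may be oversaturated.

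**Proof.** Because $0<\bar\gamma_i\le1$, the function $L_{ri}$ is nondecreasing in each argument. It also satisfies $L_{ri}(v+\lambda\mathbf 1)\le L_{ri}(v)+\lambda$ for $\lambda\ge0$.

*Lower bound.* Take any slope array, and put $\omega'=\min_{i\in S(j)}V_{\tau i}$ and $\lambda=\omega-\omega'$. For $i\in S(j)$ we have $\gamma_{ri}\ge0$, so (2) gives $V_{ri}\le\bar c_{ri}+V_{r+1,i}$. Summing,
$$V_{ri}\ \ge\ V_{\tau i}-Q_{ri}\ \ge\ \omega'-Q_{ri}.$$
The case $r=T+1$ shows that $\lambda\ge0$. In general, we get $V_{ri}+\lambda\ge\omega-Q_{ri}$.

For every arc $i$, (2) also gives $V_{ri}\ge L_{ri}(V_{r+1})$. Hence
$$V_{ri}+\lambda\ \ge\ L_{ri}(V_{r+1}+\lambda\mathbf 1).$$
Backward induction from $r=T+1$ now yields $V_r+\lambda\mathbf 1\ge R_r$. Consequently
$$D_{\tau j}=V_{\tau j}+\lambda-\omega\ \ge\ R_{\tau j}-\omega .$$

*Attainment.* We construct a slope array with $V_r=R_r$ for all $r\ge\tau$. On arcs $i\notin S(j)$, take $(c_{ri},\gamma_{ri})=(\underline c_{ri},\bar\gamma_i)$ in all periods.

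Consider an arc $i\in S(j)$, and suppose that $V_{r+1}=R_{r+1}$. As $(c_{ri},\gamma_{ri})$ moves from $(\underline c_{ri},\bar\gamma_i)$ to $(\bar c_{ri},0)$, the value $V_{ri}$ moves continuously from $L_{ri}(R_{r+1})$ up to $\bar c_{ri}+R_{r+1,i}$. The number $R_{ri}$ lies in this range, because
$$\omega-Q_{ri}=\bar c_{ri}+(\omega-Q_{r+1,i})\le\bar c_{ri}+R_{r+1,i}.$$
Here the inequality follows from (6) if $r<T$, and from the definition of $\omega$ if $r=T$. So the array exists.

By (6), $V_{\tau i}\ge\omega$ for all $i\in S(j)$. Hence $D_{\tau j}\le R_{\tau j}-\omega$. ∎

We note one further property of this construction. For an arc $i\in S(j)$, the sequence $R_{ri}+Q_{ri}$ is nondecreasing in $r$ and is at least $\omega$. The periods in which it equals $\omega$ therefore form an initial segment of $\tau,\dots,T$, possibly empty. We may use $(\bar c_{ri},0)$ in every period of this segment but the last, and $(\underline c_{ri},\bar\gamma_i)$ after the segment. Taking $\gamma_{ri}=0$ for $r<\tau$ as well, we obtain
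$$\gamma_{ri}<\bar\gamma_i\quad\Longrightarrow\quad\gamma_{li}=0\ \text{ for all } l<r. \tag{7}$$

This is the pattern of slopes of a queue that is clearing. It allows the time-varying exit functions of Theorem 1(b) to be replaced by time-invariant ones.

**Theorem 3.** *Suppose that $\underline\gamma_i=0$ for all arcs, that the node entered by arc $j$ lies on no directed cycle, and that $\delta_{tj}<0$. Then there is an admissible instance in which every optimal solution has $s_{tj}>0$, with linear costs, positive initial volumes, and time-invariant, smooth, concave exit functions satisfying $0<g_i'<1$.*

**Proof.** By Theorem 2, $\delta_{tj}$ is continuous in the upper slope bounds. It therefore stays negative when each $\bar\gamma_i$ is replaced by a slightly smaller $\beta_i>0$.

For these bounds, Lemma A4 gives an instance with linear costs, $F=0$ and time-invariant concave exit functions, in which every optimal solution has $s_{tj}>0$. Take $X=\sum E_i+|A|$. Replace $E_i$ by $E_i+1/n$ and $g_i(x)$ by $B_ng_i(x)+x/n$, where $B_n$ is the Bernstein operator of the Appendix.

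The new exit functions are concave polynomials with derivatives in $[1/n,\beta_i+1/n]$. This interval lies in $(0,\bar\gamma_i)$ for large $n$. By the stability property stated in the Appendix, optimal solutions of these instances accumulate only at optimal solutions of the original instance. Hence, for large $n$, all of them have $s_{tj}>0$. ∎

The hypothesis of Theorem 2 cannot simply be removed.

**Theorem 4.** *If positive lower slope bounds are allowed, deciding whether $\delta_{tj}>0$ is coNP-hard, even on one fixed acyclic network with eight arcs. The input consists of $T$ and the rational bounds, written in binary.*

**Proof.** We use PARTITION, which is NP-complete (Karp 1972): given positive integers $w_1,\dots,w_n$ with sum $\Omega$, decide whether some of them sum to $\Omega/2$. Put $T=n+3$ and $K=2^n\Omega$. The network is as follows, with $\underline\gamma_i=\bar\gamma_i$ equal to the slope shown.

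| Arc | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| From | $o$ | $k$ | $k$ | $k$ | $k_1$ | $k_2$ | $k_1$ | $k_3$ |
| To | $k$ | $k_1$ | $k_2$ | dest. | $k_3$ | $k_3$ | dest. | dest. |
| Slope | 1/2 | 1/2 | 1/2 | 1 | 1 | 1 | 1 | 1 |

The only costs that the bounds leave free are $c_{m+3,7}=2^my_m$, with $0\le y_m\le w_m$, for $m=1,\dots,n$. Write
$$Y=\sum_m y_m,\qquad f=\sum_m\min\{y_m,w_m/2\}.$$
All costs will be nonnegative, so that $V_{ri}\ge c_{ri}$, with equality on arcs 3, 6 and 7.

Set $c_{r,7}=0$ for $r\le3$, and $c_{r,4}=c_{r,5}=K$ for all $r$. Set $c_{m+2,6}=K+2^{m-1}w_m$ for $m=1,\dots,n$, and $c_{r,6}=K$ otherwise. Then $V_{r,4}=V_{r,5}=K+c_{r+1,7}$ for $r<T$.

In period $m+2$, the least successor value is therefore $K+2^m\min\{y_m,w_m/2\}$ for arc 1, and $K+2^my_m$ for arc 2. In periods 2 and $T$ it is $K$ for both arcs. It never exceeds $2K$.

Set $c_{r,1}=c_{r,2}=2K$ for $r\ge2$. Then $D_{r,1}$ and $D_{r,2}$ are nonnegative for $r\ge2$. On these two arcs, (2) thus adds the cost to the average of the arc's next value and its least successor's next value. It follows that
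$$V_{2,1}=K'+f,\qquad V_{2,2}=K'+Y,$$
where $K'$ is the common value at $y=0$.

On arcs 0 and 3, let the cost be $K'+\Omega$ in period 2 and zero afterward. Then $V_{2,0}=V_{2,3}=K'+\Omega$. Since $f\le Y\le\Omega$, the period-1 values of arcs 0, 1, 2 and 3 equal $f/2$, $f/2$, $Y/2$ and $0$, respectively, up to additive constants. With $\Lambda=K+K'+\Omega$, we can choose nonnegative period-1 costs so that
$$V_{1,0}=\Lambda+\frac f2,\quad V_{1,1}=\Lambda+\Omega+\frac f2,\quad V_{1,2}=\Lambda+\frac Y2-\frac\Omega8,\quad V_{1,3}=\Lambda+\frac\Omega8 .$$
Then
$$2D_{1,0}=\Big(f-\frac Y2\Big)+\frac12\Big|Y-\frac\Omega2\Big| .$$
Both terms are nonnegative, and the first is zero exactly when every $y_m\in\{0,w_m\}$. Thus $\delta_{0,0}>0$ if and only if there is no partition. All the data are computable in polynomial time. ∎

## 6. Local Optima of the Merchant-Nemhauser Model

**Theorem 5.** *Suppose that all margins are nonnegative. In any admissible instance with convex costs and concave exit functions, every local optimum of P is a global optimum of both P and C.*

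*In particular, this holds on any network, with convex costs satisfying CFA and concave nondecreasing exit functions. At a kink, CFA is required for both one-sided derivatives. No strict inequality is needed.*

**Remark.** We know the conjecture of M-N from Carey's quotation, which omits its hypotheses. The theorem proves it, in the sense that there are no nonglobal local optima, under the hypotheses stated here. These include their cost assumption in Carey's arc-by-arc form.

**Proof.** Let $z^\circ$ be a local optimum of P. Apply Lemma A2 with $\theta=0$ and with $I$ the set of all pairs, and let $\sigma$ be the resulting array.

We have $\hat V_T=V_T$. If $\hat V_{t+1}=V_{t+1}$, then $\hat D_{t+1,j}=D_{t+1,j}\ge\delta_{tj}\ge0$. So $\hat D_{t+1,j}=D^+_{t+1,j}$, and $\hat V_t=V_t$. Thus $\hat V=V$ and $D\ge0$ throughout.

In (A.1), evaluated at $z^\circ$, the first term vanishes by Lemma A2(i). The second vanishes because $D\ge0$, and the third because $s^\circ=0$. Hence $G(z^\circ)=0$.

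The $c_{tj}$ are subgradients of the costs at $z^\circ$, and the $\gamma_{tj}$ are supergradients of the exit functions. For every $z$ feasible in C, Lemma A1 therefore gives
$$H(z)-H(z^\circ)\ \ge\ \sum_{t,j}c_{tj}(x_{tj}-x^\circ_{tj})\ \ge\ G(z)\ \ge\ 0 .$$
So $z^\circ$ is optimal in C, and therefore in P.

For the last assertion, take $[\underline\gamma_j,\bar\gamma_j]=[0,1]$ and the tightest cost bounds. Corollary 1(a) shows that all margins are nonnegative. ∎

The assumption on margins cannot be omitted. Let $T=2$, and let one unit enter an empty network in period 0. It can take either of two disjoint routes, each of two arcs, and $g(x)=\min\{x,1/2\}$ on every arc. The only costs arise in period 2, on the second arcs of the two routes, at rates 1 and 2. If $y$ is sent along the first route, the cost in P is
$$\min\{y,1/2\}+2\min\{1-y,1/2\}.$$
This has a strict local minimum of value 1 at $y=0$, while its value at $y=1$ is $1/2$.

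## 7. Some Examples

Carey's assumptions fail in each of the following cases.

**Two-way streets.** Take any network, with cycles, in which the destination can be reached from every node. Let the cost be travel time, $h_{tj}(x)=x$, for $t<T$. Let $h_{Tj}(x)=\ell_jx$, where $\ell_j$ is the least number of arcs in a walk to the destination that begins with $j$.

Corollary 1(a) applies with $\eta=1$. If all $\underline\gamma_j\ge0$ and all $\bar\gamma_j<1$, every optimal solution has zero controls everywhere. By (4), holding one unit on arc $j$ in period $t$ costs at least $(1-\bar\gamma_j)^{T-1-t}$.

**Fluctuating costs.** Let $j$ have a single successor $i$, with $\underline\gamma_i=0$. Then (5) is an equality. By backward induction, every $D_{rj}$ is minimized by taking $(\underline c_{rj},\bar\gamma_j)$ on $j$ and $(\bar c_{ri},0)$ on $i$ in all periods. So all margins of $j$ are positive if and only if
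$$\sum_{r=\tau}^T(1-\bar\gamma_j)^{r-\tau}(\underline c_{rj}-\bar c_{ri})>0\qquad\text{for }\tau=1,\dots,T.$$
CFA asks for every term to be nonnegative, but only these discounted sums matter. For instance, let $\bar\gamma_j=1/2$, and let the differences alternate between $-1$ and $3$, ending with $3$. CFA then fails in every second period, yet holding on $j$ is never optimal.

**A cheap exit and an expensive one.** Let arc $j$ cost 2 per unit per period. Let its successors be two arcs into the destination, with cost rates $1$ and $\kappa>2$. All exit slope bounds are $[0,1]$. CFA fails in every period.

Put $n=T-t$. In (6) we have $\omega=n$, and in period $\tau+m$ the two successors have values $n-m$ and $\max\{n-\kappa m,\kappa\}$. Hence $\delta_{tj}$ is the least of $n$ and the numbers
$$m\quad\text{and}\quad\max\{(2-\kappa)m,\ 2m+\kappa-n\},\qquad 1\le m<n .$$
The margin is positive exactly when $T-t<\kappa+2$, and negative exactly when $T-t>\kappa+2$. So a larger violation of CFA lengthens the span of periods in which no control is needed.

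## 8. Further Research

Three questions remain open here. First, Theorem 3 assumes that arc $j$ does not enter a cycle. When it does, we do not know whether restricting to time-invariant concave exit functions permits a weaker condition. Second, the reduction in Theorem 4 uses large numbers, so it does not rule out efficient approximation of the margins for general bounds. Third, spillback constraints add multipliers to (2), and it would be useful to find the corresponding exact condition.

## Appendix

Lemma A1 is an accounting identity. Lemma A2 gives optimality conditions without smoothness or a constraint qualification. Lemmas A3 and A4 construct the instances used in Theorems 1(b) and 3.

Fix a slope array $\sigma$. For $j\in A(k)$, put
$$\rho_{tj}=V_{t+1,j}-\min_{i\in A(k)}V_{t+1,i}\ \ge\ 0.$$
For feasible $z$, define
$$G(z)=\sum_{t=0}^{T-1}\sum_{j\in A}\big[\rho_{tj}d_{tj}+D^-_{t+1,j}b_{tj}+D^+_{t+1,j}s_{tj}\big]\ \ge\ 0. \tag{A.1}$$

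The *$\sigma$-flow* is built forward in time. In period $t$, set $b_{tj}=g_{tj}(x_{tj})$ if $D_{t+1,j}>0$, and $b_{tj}=0$ otherwise. At each node, send everything into the first outgoing arc, in a fixed ordering, that has $\rho_{tj}=0$. This flow is feasible and has $G=0$.

**Lemma A1.** *For any slope array and any feasible $z$ and $z^\circ$,*
$$\sum_{t=1}^T\sum_jc_{tj}(x_{tj}-x^\circ_{tj})=G(z)-G(z^\circ)+\sum_{t=1}^{T-1}\sum_jD^+_{t+1,j}\big[g_{tj}(x^\circ_{tj})+\gamma_{tj}(x_{tj}-x^\circ_{tj})-g_{tj}(x_{tj})\big].$$

**Proof.** Below, "const" denotes terms that do not depend on $z$. By (1c) and (1d),
$$\sum_jV_{t+1,j}(x_{t+1,j}-x_{tj})=\sum_j(\rho_{tj}d_{tj}-D_{t+1,j}b_{tj})+\text{const}.$$
Solving (2) for $c_{tj}$ and summing by parts gives
$$\sum_{t=1}^T\sum_jc_{tj}x_{tj}=\sum_jV_{1j}E_j+\sum_{t=0}^{T-1}\sum_jV_{t+1,j}(x_{t+1,j}-x_{tj})+\sum_{t=1}^{T-1}\sum_j\gamma_{tj}D^+_{t+1,j}x_{tj}.$$
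Now use $-Db=D^-b+D^+s-D^+g(x)$, and note that $g_{0j}(x_{0j})$ is constant. We obtain
$$\sum_{t=1}^T\sum_jc_{tj}x_{tj}=\text{const}+G(z)+\sum_{t=1}^{T-1}\sum_jD^+_{t+1,j}\big[\gamma_{tj}x_{tj}-g_{tj}(x_{tj})\big].$$
Subtract the same identity for $z^\circ$. ∎

The next lemma uses three familiar devices.

*Fractions.* Let $u_{tj}\in[0,1]$, and let $\pi_{tj}\ge0$ with $\sum_{j\in A(k)}\pi_{tj}=1$ at each node $k$ other than the destination. The rules
$$b_{tj}=u_{tj}g_{tj}(x_{tj}),\qquad d_{tj}=\pi_{tj}\Big(F_{tk}+\sum_{i\in B(k)}b_{ti}\Big)\quad\text{for } j\in A(k)$$
define a feasible solution $z(u,\pi)$, and every feasible solution arises in this way. Routing fractions, and the special care they require at nodes without flow, go back to Gallager (1977). Release fractions are used by Como, Lovisari and Savla (2016).

The fractions range over a compact set that does not depend on the instance. This gives the following *stability property*. Suppose that $E^n\to E$, and that $g^n\to g$ and $h^n\to h$ uniformly on a common interval $[0,X]$. By induction on $t$, the flows, controls and costs then converge uniformly in $(u,\pi)$. Hence every limit point of minimizers is a minimizer for the limit instance. The same is true if a fixed continuous function of $(z,s)$ is added to the objective.

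*Generalized slopes.* For a Lipschitz function $f$ on $[0,X]$, consider the slopes of chords whose two endpoints tend to $x$. Let $\partial f(x)$ be the closed interval between their lower and upper limits. At interior points this is the generalized gradient of Clarke (1983). It equals $\{f'(x)\}$ if $f$ is continuously differentiable. It consists of subgradients if $f$ is convex, and of supergradients if $f$ is concave.

*Smoothing.* The Bernstein polynomial of $f$ is $B_nf(x)=\mathbb E f(XN/n)$, where $N$ is binomial with parameters $n$ and $x/X$. It converges uniformly to $f$. The operator preserves order, affine functions and concavity (Lorentz 1953), so it preserves $0\le g(x)\le x$.

The derivative $(B_nf)'(x)$ is the expected slope of the chord of $f$ over $[XN'/n,\,X(N'+1)/n]$, where $N'$ is binomial with parameters $n-1$ and $x/X$. Thus $B_n$ preserves slope bounds. Also, by Chebyshev's inequality, if $x^n\to x$ then every limit point of $(B_nf)'(x^n)$ lies in $\partial f(x)$.

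**Lemma A2.** *Take an admissible instance, a set $I$ of pairs $(t,j)$, and real numbers $\theta_{tj}$. Let $z^\circ$ be a local minimizer of $H-\sum\theta_{tj}s_{tj}$ over the feasible solutions of C that have $s_{tj}=0$ on $I$.*

*Then there is a slope array, with $c_{tj}\in\partial h_{tj}(x^\circ_{tj})$ for $1\le t\le T$ and $\gamma_{tj}\in\partial g_{tj}(x^\circ_{tj})$ for $t<T$, that has the following property. Define*
$$\hat V_{Tj}=c_{Tj},\qquad \hat D_{tj}=\hat V_{tj}-\min_{i\in S(j)}\hat V_{ti},\qquad \hat V_{tj}=c_{tj}+\hat V_{t+1,j}-\gamma_{tj}\alpha_{tj},$$
*where $\alpha_{tj}=\hat D_{t+1,j}$ on $I$ and $\alpha_{tj}=\max\{\hat D_{t+1,j},\theta_{tj}\}$ elsewhere. Then, for $t=0,\dots,T-1$:*

*(i) if $j\in A(k)$ and $d^\circ_{tj}>0$, then $j$ minimizes $\hat V_{t+1,i}$ over $i\in A(k)$;*

*(ii) if $\hat D_{t+1,j}>\theta_{tj}$, then $s^\circ_{tj}=0$.*

**Proof.** *Step 1: localization and smoothing.* As in penalty proofs of the multiplier rule (McShane 1973), add $M\|z-z^\circ\|^2$ to the objective. The original objective is bounded on the feasible set. So, for a large fixed $M$, the point $z^\circ$ is the unique global minimizer.

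Replace each $g$ and $h$ by $g^n=B_ng$ and $h^n=B_nh$. Minimize the penalized objective over $(u,\pi)$, with $u_{tj}=1$ on $I$, and let $z^n$ be the resulting flow. By stability, $z^n\to z^\circ$. Hence the gradient of the penalty,
$$(e^x,e^b,e^d)=2M(z^n-z^\circ),$$
tends to zero.

*Step 2: the smooth problem.* Fix $n$. For given fractions, the part of the penalized objective that belongs to periods $t,\dots,T$ is a polynomial in the vector $x_t$. Let $V^n_t$ be its gradient at $x^n_t$. It depends only on $x^n_t$ and on the fractions of periods $t$ and later. In particular,
$$V^n_{Tj}=(h^n_{Tj})'(x^n_{Tj})+e^x_{Tj}.$$

We treat the periods $t=T-1,\dots,0$ in turn. Along the way we reset fractions that multiply a zero quantity. Such a change preserves $z^n$, so the fractions remain optimal. It also preserves everything already established for later periods.

The derivative of the objective with respect to $\pi_{ti}$, for $i\in A(k)$, is the flow through $k$ multiplied by $V^n_{t+1,i}+e^d_{ti}$. If that flow is positive, optimality gives
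$$\pi_{ti}>0\ \text{ only if } i\text{ minimizes }V^n_{t+1,i}+e^d_{ti}\text{ over }A(k). \tag{A.2}$$
If that flow is zero, reset the fractions at $k$ so that (A.2) holds.

Put
$$D^n_{t+1,j}=V^n_{t+1,j}-e^b_{tj}-\min_{i\in S(j)}\big(V^n_{t+1,i}+e^d_{ti}\big).$$
By (A.2), the derivative of the objective with respect to $u_{tj}$ is $g^n_{tj}(x^n_{tj})(\theta_{tj}-D^n_{t+1,j})$. If $(t,j)\notin I$ and $g^n_{tj}(x^n_{tj})>0$, optimality therefore implies that
$$u_{tj}\ \text{ maximizes }\ uD^n_{t+1,j}+(1-u)\theta_{tj}\ \text{ over }u\in[0,1]. \tag{A.3}$$
If $(t,j)\notin I$ and $g^n_{tj}(x^n_{tj})=0$, reset $u_{tj}$ so that (A.3) holds.

For $t\ge1$, the chain rule and (A.2) now give
$$V^n_{tj}=(h^n_{tj})'(x^n_{tj})+e^x_{tj}+V^n_{t+1,j}-(g^n_{tj})'(x^n_{tj})\big[u_{tj}D^n_{t+1,j}+(1-u_{tj})\theta_{tj}\big].$$
The bracket equals $D^n_{t+1,j}$ on $I$, and $\max\{D^n_{t+1,j},\theta_{tj}\}$ elsewhere.

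*Step 3: the limit.* Pass to a subsequence along which all the derivatives converge. Their limits form a slope array with $c_{tj}\in\partial h_{tj}(x^\circ_{tj})$ and $\gamma_{tj}\in\partial g_{tj}(x^\circ_{tj})$. By backward induction, $V^n\to\hat V$ and $D^n\to\hat D$.

If $d^\circ_{tj}>0$, then $\pi_{tj}>0$ for large $n$, and (A.2) gives (i). If $\hat D_{t+1,j}>\theta_{tj}$, then $u_{tj}=1$ for large $n$, either by (A.3) or because $(t,j)\in I$. This gives (ii). ∎

**Lemma A3.** *Fix $(t,j)$, and let $\sigma$ be a slope array with $0<\gamma_{rj}<1$ for $r\le t$. There is an admissible instance with linear costs in which every feasible $z$ satisfies $H(z)=H^*+G(z)$ and $g_{tj}(x_{tj})>0$.*

**Proof.** Put $F=0$ and $h_{ri}(x)=c_{ri}x$. Let $A^-$ be the set of arcs $i$ for which some $\gamma_{ri}$ is negative. For $i\notin A^-$, put $E_i=1$ and $g_{ri}(x)=\gamma_{ri}x$.

Let $\Gamma=\max\{1,\max_{r,i}|\gamma_{ri}|\}$ and $a_r=(1+3\Gamma|A|)^r$, and take $M>a_T$. For $i\in A^-$, put $E_i=M$ and
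$$g_{ri}(x)=2\Gamma a_r+\gamma_{ri}(x-M)\qquad\text{for }|x-M|\le a_r .$$
These values lie in $[\Gamma a_r,3\Gamma a_r]$. Extend $g_{ri}$ linearly to the origin on the left, and as a constant on the right. Take $X=\sum E_i+a_T$.

For $i\in A^-$ we have $\underline\gamma_i<0<\bar\gamma_i$. So both added pieces obey the slope bounds once $M$ is large. Since $g_{ri}(0)=0$ and all slopes are at most 1, we also have $g_{ri}(x)\le x$. The instance is therefore admissible.

We claim that every feasible solution has $x_{ri}\le a_r$ for $i\notin A^-$, and $|x_{ri}-M|\le a_r$ for $i\in A^-$. This holds for $r=0$. If it holds in period $r$, each outflow is at most $3\Gamma a_r$. Each volume then changes by at most $3\Gamma|A|a_r$, so it holds in period $r+1$.

Thus each $g_{ri}$ is affine, with slope $\gamma_{ri}$, on all attainable volumes. Lemma A1, with $z^\circ$ the $\sigma$-flow, gives $H(z)=H(z^\circ)+G(z)$. In particular, $H(z^\circ)=H^*$.

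If $j\in A^-$, then $g_{tj}(x_{tj})\ge\Gamma a_t>0$. Otherwise, $g_{tj}(x_{tj})\ge\gamma_{tj}\prod_{r<t}(1-\gamma_{rj})>0$. ∎

**Lemma A4.** *Let the exit slope bounds be $[0,\beta_i]$, with $0<\beta_i<1$ for all arcs. Suppose that $\delta_{tj}<0$ and that the node $k$ entered by $j$ lies on no directed cycle. Then there is an admissible instance with linear costs, $F=0$ and time-invariant concave exit functions, in which every optimal solution has $s_{tj}>0$.*

**Proof.** Let $\sigma$ be the minimizing array constructed in Section 5. It has $\gamma_{ri}=\beta_i$ for $i\notin S(j)$, and it satisfies (7) on $S(j)$. Put $h_{ri}(x)=c_{ri}x$.

For $i\notin S(j)$, let $g_i(x)=\beta_ix$. Put $E_j=1$, and $E_i=0$ on the other arcs outside $S(j)$. For arcs $i\in S(j)$, let $g_i(x)=\min\{\beta_ix,1\}$. Their initial volumes are chosen below.

Let $z^\circ$ be the $\sigma$-flow. Since $k$ lies on no cycle, flow on a successor of $j$ never reaches an arc that leads to $k$. The inflows to the successors in $z^\circ$ therefore do not depend on the successors' initial volumes, and they total at most 1.

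Fix an arc $i\in S(j)$, and call a period $r<T$ *active* if $D_{r+1,i}>0$. In $z^\circ$, the arc discharges only in active periods. We choose $E_i$ so that $\gamma_{ri}$ is a supergradient of $g_i$ at $x^\circ_{ri}$ in each active period.

If $\gamma_{ri}=\beta_i$ in all active periods, take $E_i=0$. The volume is then always at most $1<1/\beta_i$, as required.

Otherwise, let $p$ be the last active period with $\gamma_{pi}<\beta_i$. Let $n$ be the number of active periods before $p$, and let $y\le1$ be the total inflow to $i$ before period $p$. Take $E_i=1/\beta_i+n-y$. There are three cases.

- In an active period before $p$, at most $n-1$ units have already left, so the volume is at least $1/\beta_i$. One unit leaves. By (7), $\gamma_{ri}=0$, which is a supergradient.
- In period $p$, the volume is exactly $1/\beta_i$, where every number in $[0,\beta_i]$ is a supergradient. One unit leaves.
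- After $p$, the volume is at most $(1/\beta_i-1)+1=1/\beta_i$. In active periods $\gamma_{ri}=\beta_i$, which is a supergradient.

Every term in the last sum of Lemma A1 is now nonnegative. So every feasible $z$ satisfies
$$H(z)-H(z^\circ)\ \ge\ G(z)\ \ge\ |\delta_{tj}|\,b_{tj}.$$
Every optimal solution therefore has $b_{tj}=0$, and $s_{tj}=\beta_jx_{tj}\ge\beta_j(1-\beta_j)^t>0$. ∎
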